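\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\I}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Semiparametric Regression with an Explanatory Variable Subject to a Detection Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\large Summary}\end{center}

When an explanatory variable falls below a detection limit, an auxiliary regression on surrogate variables can recover part of the lost information. Zhang et al.\ combined a semiparametric auxiliary model with a semiparametric primary model, and showed that the resulting estimator is consistent and asymptotically normal. Their proof establishes the Donsker property for classes indexed by an unknown distribution function. It also imports two general Z-estimation lemmas and two lemmas of Kong and Nan. In this paper, we prove the theorem without any of these. The only functional limit theorem we use is Donsker's theorem on the real line. The expansion of the Kaplan--Meier estimator based on fitted residuals is proved along the way, and the argument yields the influence function explicitly.

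\section{Introduction}

Laboratory assays often cannot report concentrations below a detection limit (DL). If such a concentration is an explanatory variable, discarding the affected subjects gives valid estimates but wastes data. Kong and Nan \cite{KN} therefore modeled a transformation of the variable by a linear regression with unspecified error distribution. They estimated that distribution by the Kaplan--Meier (KM) method and substituted the estimate into a parametric likelihood for the response. Zhang et al.\ \cite{Z} replaced the likelihood by generalized estimating equations (GEE), so that both components are semiparametric. Their main result is that the GEE estimator is consistent and asymptotically normal. It is Theorem 2 of \cite{Z}, stated in full in Web Appendix C there.

The proofs in \cite{KN} and \cite{Z} rest on the Z-estimation theory of Nan and Wellner \cite{NW}, which calls for stochastic equicontinuity in all the parameters. To obtain it, Zhang et al.\ show that the estimating functions form a Donsker class, by means of VC classes, Lipschitz transformations, closed convex hulls and Lemma 5 of \cite{KN}. The convergence rate of the KM estimator is taken from Lemma 3 of \cite{KN}.

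In this paper, we bypass this equicontinuity condition. The error of the KM estimator is exactly a random linear map applied to a process on the line. Its effect on the GEE is, up to a quadratic remainder, a second random linear map. Both maps are bounded in probability, and the process can be approximated by polynomials. It therefore suffices to find the limits of the maps on one fixed polynomial at a time, which requires only the law of large numbers.

The individual devices are classical. Approximation by smooth functions is familiar from proofs of compact differentiability \cite{G}, and bracketing by monotonicity from residual empirical processes \cite{K}. We also use the shifted counting process martingale \cite{T} and Duhamel's identity \cite{GJ}. The residual KM estimator has been studied by other methods in \cite{LY,KN}. What is new here is the short route from these devices to the theorem.

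Section 2 describes the estimator and states the theorem, and Section 3 comments on its scope. Appendix A contains the conditions and the complete proof. Appendix B, which the proof does not use, checks the condition on the first-stage estimator for a standard choice.

\section{The Two-Component Model}

\subsection{Model Setup}

Let $y$ be a response, $x$ an explanatory variable subject to a DL, $u$ a vector of other explanatory variables, and $z$ a vector of surrogates, which may include a constant. Write $x=T(t)$ for a known decreasing function $T$, so that $t$ is right-censored at a constant $\nu$. We observe $n$ independent copies of $(y,u,z,t\wedge\nu,\Delta)$, where $\Delta=\I(t\le\nu)$. With link function $g$, the two components are
\begin{align}
E(y\mid t,u,z)&=h_{\beta_0}(t),\qquad h_\beta(s)=g^{-1}\{(1,T(s),u^\top)\beta\},\label{primary}\\
t&=\gamma_0^\top z+\epsilon,\nonumber
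\end{align}
where $\epsilon$ is independent of $z$ and has unknown distribution function $\xi_0$. The subscript $0$ always marks a true value. Dependence of functions on the observation is suppressed.

\subsection{Inference}

Let $\wh\gamma$ be a first-stage estimator of $\gamma_0$. Let $\wh\xi$ be the KM distribution function computed from the residuals $\wh e=(t\wedge\nu)-\wh\gamma^\top z$ and the indicators $\Delta$. Write $\theta=(\beta,\gamma)$, and collect the mean and its gradient in $k_\beta=(h_\beta,\partial_\beta h_\beta)$. For a censored subject, Zhang et al.\ replace $k_\beta(t)$ by
\begin{equation}\label{K}
K(\theta,\xi)=\int_{[\nu-\gamma^\top z,\;\tau]}k_\beta(s+\gamma^\top z)\,d\xi(s).
\end{equation}
Here $\tau$ is a fixed truncation point, and an integral over an empty interval is zero. In their notation, $K=(\widetilde h,\widetilde D)$. The estimating function is
\[
U(\theta,\xi)=\omega\big[\Delta\,\Psi\{k_\beta(t)\}+(1-\Delta)\,\Psi\{K(\theta,\xi)\}\big],
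\qquad \Psi(\mu,D)=D\,v(\mu)\,(y-\mu),
\]
where $\omega\ge0$ is a fixed function of the observation and $\omega v(\mu)$ is the reciprocal of the working variance. Web Appendix C of \cite{Z} is the case $v\equiv1$ and $\omega=\Delta V^{-1}+(1-\Delta)\widetilde V^{-1}$. The factor $v$ lets the working variance depend on the fitted mean. We write $\Pn$ for the sample average, with any estimators held fixed.

\begin{theorem}\label{main}
Assume the conditions of Appendix A.1, and let $\wh\beta\in\Theta$ satisfy
\[
\Pn U(\wh\beta,\wh\gamma,\wh\xi)=o_p(n^{-1/2}).
\]
Then $\wh\beta\to\beta_0$ in outer probability, and
\[
\sqrt n(\wh\beta-\beta_0)=\sqrt n\,\Pn\varphi+o_p(1)\to_d N\big(0,E\varphi\varphi^\top\big),
\]
where $\varphi$ is the centered, square integrable function in \eqref{IF}.
\end{theorem}

Theorem 2 of \cite{Z} follows by taking $\wh\beta$ to be an exact root.

\section{Discussion}

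Besides being shorter, the proof needs less smoothness. Zhang et al.\ assume that $U$ is differentiable in $\gamma$ for every $\xi$ near $\xi_0$. This is restrictive, since $K$ generally jumps as a function of $\gamma$ when $\xi$ is a step function such as $\wh\xi$. We replace $\wh\xi$ by $\xi_0$ before differentiating, and so use differentiability in $\gamma$ only at the true parameter.

Two points bear on applications. First, the integral \eqref{K} is kept exactly as in \cite{Z}: it is truncated at $\tau$ and is not divided by the conditional probability of censoring. Hence the assumption that $\beta_0$ solves the population equation, which is Condition 1 both there and here, does not follow from \eqref{primary}. The proof never uses \eqref{primary}, so it applies to the unique population root whether or not that root is the regression coefficient. Second, the influence function \eqref{IF} contains terms due to $\wh\gamma$ and $\wh\xi$. A sandwich variance based on $U$ alone omits them.

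\appendix
\section*{Appendix A. Proof of Theorem \ref{main}}

\subsection*{A.1. Regularity Conditions}

The variables $y,u,z,t,x$ are bounded, and the parameter space $\Theta$ of $\beta$ is compact. We assume $E\omega<\infty$ and $E|U(\theta_0,\xi_0)|^2<\infty$; both are automatic for bounded weights. The remaining conditions are as follows.

\medskip
\textit{Condition} 1. The only zero of $\beta\mapsto EU(\beta,\gamma_0,\xi_0)$ in $\Theta$ is $\beta_0$, and the matrix $B=-E\,\partial_\beta U(\theta_0,\xi_0)$ is nonsingular.

\textit{Condition} 2. $T$ is Lipschitz on bounded subsets of $[\nu,\infty)$.

\textit{Condition} 3. $\xi_0$ has a Lipschitz density.

\textit{Condition} 4. $P\{(t\wedge\nu)-\gamma_0^\top z>\tau\}>0$.

\textit{Condition} 5. $g^{-1}$ and $v$ are twice continuously differentiable on $\mathbb R$.

\textit{Condition} 6. Almost surely, $\gamma\mapsto U(\beta_0,\gamma,\xi_0)$ is differentiable at $\gamma_0$.

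\textit{Condition} 7. $\wh\gamma-\gamma_0=\Pn\kappa+o_p(n^{-1/2})$ for some $\kappa$ with $E\kappa=0$ and $E|\kappa|^2<\infty$.

\medskip
Uniqueness of the root and Conditions 2--5 follow from Conditions 1--5 of \cite{Z}, and Condition 6 is a special case of their Condition 7(2). We have also listed the assumptions that they make in the course of their proof. Boundedness of $z$ enters through their constant $c_5$, the weights are treated as bounded factors in their Donsker argument, and nonsingularity is assumed in their Lemma 2(iii).

Condition 7 is used in their last step, where the first-stage errors are treated as sums of independent terms. They do not specify $\wh\gamma$, but refer to estimators in the literature, such as that of \cite[Theorem 3.3]{NKY}, which has this expansion. Appendix B verifies Condition 7 directly for the Gehan estimator. Nothing is assumed about the behavior of $\wh\xi$.

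\subsection*{A.2. Asymptotic Properties}

Apart from the law of large numbers and the central limit theorem, we use two textbook limit theorems \cite[Theorem 19.3 and Example 19.8]{V}. Donsker's theorem says that the empirical process of independent real variables with common distribution function $F$ converges weakly, in the supremum norm, to a Brownian bridge composed with $F$. The uniform law of large numbers says that sample averages converge uniformly over a compact parameter set if the summands are continuous in the parameter and have an integrable envelope. Probabilities are outer probabilities where necessary, events of vanishing probability are ignored, and $C$ denotes a generic constant.

Put
\[
c=\nu-\gamma_0^\top z,\qquad e=\epsilon\wedge c,\qquad d=(\wh\gamma-\gamma_0)^\top z.
\]
Then $\wh e=e-d$, and $d=O_p(n^{-1/2})$ uniformly over subjects. Fix $a$ such that $e>a+1$ almost surely. We keep $\beta$ in a ball with $\Theta$ in its interior, and $\gamma$ in a ball about $\gamma_0$ on which $|(\gamma-\gamma_0)^\top z|\le1$. All residuals and all lower limits in \eqref{K} then exceed $a$.

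Let $\mathcal D$ be the space of right-continuous functions of bounded variation on $[a,\tau]$, with the \emph{supremum} norm $\|\cdot\|$. For $f\in\mathcal D$, an interval $J\subset(a,\tau]$ and a left-continuous function $k$ with total variation $\mathrm{TV}_J(k)$, integration by parts gives
\begin{equation}\label{parts}
\Big|\int_J k\,df\Big|\le\big\{2\sup\nolimits_J|k|+\mathrm{TV}_J(k)\big\}\,\|f\|.
\end{equation}

Call a sequence of random functions $X_n$ on a compact interval \emph{C-tight} if, for every $\eta>0$, there is a finite set $\mathcal F$ of continuous functions such that
\[
\limsup_n P\Big(\min_{f\in\mathcal F}\|X_n-f\|>\eta\Big)\le\eta .
\]
By the Weierstrass theorem, $\mathcal F$ can be taken to consist of polynomials. By separability, any sequence converging weakly to a process with continuous paths is C-tight. The property is preserved by sums, by $o_p(1)$ perturbations, and by bounded linear maps that take polynomials to continuous functions. It implies that $\|X_n\|=O_p(1)$, and that increments of $X_n$ over distances $o_p(1)$ are uniformly $o_p(1)$.

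\begin{lemma}\label{plug}
Let $X_n\in\mathcal D$ be C-tight. Let $A_n$ be random linear maps from $\mathcal D$ to a normed space, possibly dependent on $X_n$. If $\|A_n\|=O_p(1)$ and $A_nf\to_p0$ for every polynomial $f$, then $A_nX_n\to_p0$.
\end{lemma}

\begin{proof}
Given $\eta$, choose a set $\mathcal F$ of polynomials as above. Outside an event of limiting probability at most $\eta$, we have $\|A_nX_n\|\le\max_{f\in\mathcal F}\|A_nf\|+\eta\|A_n\|$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

By Condition 4, there is $\tau'>\tau$ with $P(e>\tau')>0$. On $(-\infty,\tau']$, put $S=1-\xi_0$, $\Lambda=-\log S$ and $Y(s)=P(e\ge s)$. There $S$ and $Y$ are bounded away from zero, and the hazard $\lambda=\Lambda'$ is bounded and Lipschitz. Define
\[
M(s)=\Delta\I(e\le s)-\Lambda(e\wedge s),\qquad
b(s)=E\{\lambda(e\wedge s)z\},\qquad
(Rf)(s)=S(s)\int_{(a,s]}\frac{df}{Y}.
\]
The function $b$ is Lipschitz, and $R$ is a bounded linear map on $\mathcal D$ by \eqref{parts}.

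\begin{lemma}\label{KM}
The sequence $\sqrt n(\wh\xi-\xi_0)$ is C-tight on $[a,\tau]$, and in the supremum norm
\[
\wh\xi-\xi_0=R\big\{\Pn M+b^\top(\wh\gamma-\gamma_0)\big\}+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a small shift of $M$ has no effect.} Given $z$, both $\Delta\I(e\le s)$ and $\Lambda(e\wedge s)=\int_{-\infty}^s\I(e>r)\lambda(r)\,dr$ have mean $\xi_0(c\wedge s)$. So for any Borel set $Q$ we may center the two terms of
\[
Z_{n,Q}(s)=\sqrt n\,\Pn\{\I(z\in Q)M(s)\}
\]
separately. The first is then the empirical process of a continuous subdistribution function. The second is an indefinite integral of an empirical process on the line. By Donsker's theorem both have continuous limits, so $Z_{n,Q}$ is C-tight on $[a-1,\tau']$. In particular, so is $\sqrt n\,\Pn M$.

Fix $\eta>0$. Partition the range of $z$ into finitely many cells $Q_j$ of diameter at most $\eta$, and choose $z_j\in Q_j$. Put $d_j=(\wh\gamma-\gamma_0)^\top z_j$ and $\rho=\eta|\wh\gamma-\gamma_0|$, so that $|d-d_j|\le\rho$ on $Q_j$. With $\lambda_*=\sup\lambda$, the function $M(s)+\lambda_*s$ is nondecreasing. Hence, for $s\in[a,\tau]$,
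\[
\sum_jZ_{n,Q_j}(s+d_j-\rho)-2\lambda_*\sqrt n\rho
\;\le\;\sqrt n\,\Pn M(s+d)\;\le\;
\sum_jZ_{n,Q_j}(s+d_j+\rho)+2\lambda_*\sqrt n\rho .
\]
By C-tightness, both sums equal $\sqrt n\,\Pn M(s)+o_p(1)$ uniformly in $s$. Since $\sqrt n|\wh\gamma-\gamma_0|=O_p(1)$ and $\eta$ is arbitrary,
\begin{equation}\label{shift}
\sup_{s\in[a,\tau]}\big|\Pn M(s+d)-\Pn M(s)\big|=o_p(n^{-1/2}).
\end{equation}

\emph{Step 2: fitted residuals.} Let $\wh M(s)=\Delta\I(\wh e\le s)-\Lambda(\wh e\wedge s)$ and $X_n=\sqrt n\,\Pn\wh M$. Since $e=\wh e+d$ and $\lambda$ is Lipschitz,
\[
\wh M(s)-M(s+d)=\Lambda\{(\wh e\wedge s)+d\}-\Lambda(\wh e\wedge s)=\lambda(e\wedge s)\,d+O(d^2).
\]
Averaging, and using \eqref{shift} and the uniform law of large numbers for $\lambda(e\wedge s)z$, we obtain
\begin{equation}\label{X}
X_n=\sqrt n\big\{\Pn M+b^\top(\wh\gamma-\gamma_0)\big\}+o_p(1).
\end{equation}
The term involving $b$ is bounded in probability and lies in a fixed finite-dimensional space of continuous functions. Thus $X_n$ is C-tight.

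\emph{Step 3: Duhamel's identity.} Put $\wh S=1-\wh\xi$, $N_n(s)=\Pn\Delta\I(\wh e\le s)$ and $Y_n(s)=\Pn\I(\wh e\ge s)$. With probability tending to one, $Y_n(\tau)\ge Y(\tau')/2$. The KM estimator satisfies $d\wh S=-\wh S_-\,dN_n/Y_n$, where $\wh S_-$ denotes left limits. The product rule gives
\[
d(\wh S/S)=-H_n\,(dN_n-Y_n\,d\Lambda)=-H_n\,d(\Pn\wh M),\qquad H_n=\frac{\wh S_-}{S\,Y_n}.
\]
As $\wh S(a)=S(a)=1$, integration yields the exact formula
\[
\sqrt n(\wh\xi-\xi_0)=R_nX_n,\qquad (R_nf)(s)=S(s)\int_{(a,s]}H_n\,df .
\]
The function $H_n$ is a product of three uniformly bounded monotone functions, so $\|R_n\|\le C$ by \eqref{parts}. In particular, $\|\wh S-S\|=o_p(1)$. Also
\[
\int_a^\tau|Y_n-Y|\,ds\le\Pn|d|+\int_a^\tau|\Pn\I(e\ge s)-Y(s)|\,ds=o_p(1).
\]
For a polynomial $f$, it follows that $\|R_nf-Rf\|\le\|f'\|\int_a^\tau|H_n-1/Y|\,ds=o_p(1)$. Lemma \ref{plug} now gives $R_nX_n=RX_n+o_p(1)$. This sequence is C-tight, and \eqref{X} gives the expansion.
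\end{proof}

\subsection*{A.2.1. Consistency}

By Conditions 2 and 5, $k_\beta(s)$ is bounded and Lipschitz in $(\beta,s)$ on bounded sets with $s\ge\nu$, uniformly in the observation. So \eqref{parts} gives $|K(\theta,f)|\le C\|f\|$ for $f\in\mathcal D$. Since $K$ is linear in $f$, Taylor's formula for $\Psi$ gives, uniformly in $\theta$ and in $\|f\|\le1$,
\begin{equation}\label{taylor}
U(\theta,\xi_0+f)=U(\theta,\xi_0)+\ell(\theta,f)+O(\omega\|f\|^2),\qquad |\ell(\theta,f)|\le C\omega\|f\|,
\end{equation}
where $\ell(\theta,f)=\omega(1-\Delta)\Psi'\{K(\theta,\xi_0)\}K(\theta,f)$ is linear in $f$.

If $f$ is Lipschitz, then $K(\theta,f)$ is Lipschitz in $\theta$, because $df$ has a bounded density and both the integrand and the lower limit in \eqref{K} are Lipschitz. Thus $U(\cdot,\xi_0)$ has Lipschitz constant $C\omega$, and for each polynomial $f$ the map $\ell(\cdot,f)$ has Lipschitz constant $C_f\omega$.

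Write $\wh\theta=(\wh\beta,\wh\gamma)$. These bounds and Lemma \ref{KM} give
\[
|\Pn U(\wh\beta,\gamma_0,\xi_0)|\le|\Pn U(\wh\theta,\wh\xi)|+C\big(|\wh\gamma-\gamma_0|+\|\wh\xi-\xi_0\|\big)\Pn\omega=o_p(1).
\]
By the uniform law of large numbers, the continuous function $\beta\mapsto EU(\beta,\gamma_0,\xi_0)$ is $o_p(1)$ at $\wh\beta$. Its only zero in the compact set $\Theta$ is $\beta_0$, so $\wh\beta\to_p\beta_0$. \qed

\subsection*{A.2.2. Asymptotic Normality}

We first remove $\wh\xi$. Put $L_nf=\Pn\ell(\wh\theta,f)$ and $Lf=E\,\ell(\theta_0,f)$. Then $L$ is bounded and $\|L_n\|\le C\,\Pn\omega=O_p(1)$. For a polynomial $f$, the Lipschitz bound and the law of large numbers give $L_nf\to_pLf$. Apply Lemma \ref{plug} to $L_n-L$ and the C-tight sequence $\sqrt n(\wh\xi-\xi_0)$. Together with \eqref{taylor}, this gives
\begin{equation}\label{removexi}
\Pn U(\wh\theta,\wh\xi)=\Pn U(\wh\theta,\xi_0)+L(\wh\xi-\xi_0)+o_p(n^{-1/2}).
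\end{equation}

What remains is finite-dimensional. Abbreviate $U(\theta)=U(\theta,\xi_0)$. The partial derivative $\partial_\beta U$ is continuous in $\theta$, and $\partial_\gamma U(\theta_0)$ exists by Condition 6. So $U$ is almost surely differentiable at $\theta_0$, with derivative $\dot U$, say. The variables
\[
r_\eta=\sup_{0<|\theta-\theta_0|\le\eta}\frac{|U(\theta)-U(\theta_0)-\dot U\cdot(\theta-\theta_0)|}{|\theta-\theta_0|}
\]
are at most $C\omega$ and tend to zero with $\eta$. Hence $\Pn r_\eta\to_pEr_\eta$, and $Er_\eta\to0$ as $\eta\to0$. With $G=E\,\partial_\gamma U(\theta_0)$, consistency therefore gives
\begin{equation}\label{finite}
\Pn U(\wh\theta)=\Pn U(\theta_0)-B(\wh\beta-\beta_0)+G(\wh\gamma-\gamma_0)+o_p(|\wh\theta-\theta_0|).
\end{equation}

Substituting \eqref{finite} into \eqref{removexi} and using the estimating equation, we find
\[
\{B+o_p(1)\}(\wh\beta-\beta_0)=\Pn U(\theta_0)+G(\wh\gamma-\gamma_0)+L(\wh\xi-\xi_0)+o_p(n^{-1/2}).
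\]
The right side is $O_p(n^{-1/2})$ and $B$ is nonsingular. Lemma \ref{KM} and Condition 7 now give $\wh\beta-\beta_0=\Pn\varphi+o_p(n^{-1/2})$, where
\begin{equation}\label{IF}
\varphi=B^{-1}\big\{U(\theta_0,\xi_0)+G\kappa+LR(M+b^\top\kappa)\big\}.
\end{equation}
The vectors $U(\theta_0,\xi_0)$ and $\kappa$ are centered and square integrable. The vector $LRM$ is bounded, and measurable by Fubini's theorem. It is centered because its sample average $LR(\Pn M)$ tends to zero in probability. The central limit theorem for $\varphi$ completes the proof. \qed

\section*{Appendix B. Condition 7 for the Gehan Estimator}

Absorb the intercept into $\xi_0$, so that $z$ has no constant coordinate, and suppose that $\mathrm{Var}(z\mid\Delta=1)$ is positive definite. The Gehan estimator minimizes $\sum_{i\ne j}\Delta_i\{e_j(\gamma)-e_i(\gamma)\}^+$, where $e_i(\gamma)=(t_i\wedge\nu)-\gamma^\top z_i$.

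We use the following standard result \cite{B,HP}. Suppose a U-statistic criterion has an integrable kernel that is convex in $\gamma$ with bounded subgradient, and its expectation has zero gradient and positive definite Hessian $H$ at $\gamma_0$. Then any measurable minimizer satisfies $\wh\gamma-\gamma_0=-H^{-1}W_n+o_p(n^{-1/2})$, where $W_n$ is the U-statistic of subgradients at $\gamma_0$. Hoeffding's projection of $W_n$ then gives Condition 7.

The Gehan kernel is convex, with bounded subgradient $\Delta_1(z_1-z_2)\I\{e_2(\gamma)>e_1(\gamma)\}$. Put $p=\xi_0'$ and $\delta_i=(\gamma-\gamma_0)^\top z_i$. Symmetrizing in the two subjects, the gradient of the expected kernel is
\[
\frac12E\Big[(z_1-z_2)\int_{-\infty}^{(c_1-\delta_1)\wedge(c_2-\delta_2)}\big\{p(s+\delta_1)S(s+\delta_2)-p(s+\delta_2)S(s+\delta_1)\big\}\,ds\Big].
\]
This vanishes at $\gamma_0$. Since $p$ is Lipschitz with compact support, dominated convergence gives its derivative there:
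\[
H=\tfrac12E\big\{(z_1-z_2)(z_1-z_2)^\top q(c_1\wedge c_2)\big\},\qquad
q(s)=\int_{-\infty}^s(p'S+p^2)=p(s)S(s)+2\int_{-\infty}^sp^2 .
\]
We have $q\ge0$, and $q(s)>0$ whenever $\xi_0(s)>0$. Thus $q(c_1\wedge c_2)>0$ almost surely on $\{\Delta_1=\Delta_2=1\}$, and $H$ is positive definite.

\end{document}
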